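# A non-degenerate estimator of the group-level standard deviation with exponentially small bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gamma penalty keeps the estimate of a group-level standard deviation away from zero, but with the default shape it leaves a bias of order $1/J$, where $J$ is the number of groups. For normal varying-intercept models and large $J$, we construct a positive, asymptotically efficient estimator whose bias is at most of order $J^{-1/4}e^{-(1-\delta)D_J}$, for any $\delta>0$ and uniformly down to the boundary. Here $D_J$ is the Kullback–Leibler divergence from the true model to the model without group effects. The result allows a fixed number of covariates, and either known sampling variances in a compact subset of $(0,\infty)$ or an unknown residual variance with bounded group sizes and a positive fraction of non-singleton groups. In the balanced model without covariates and with known residual variance, the same properties are attained by a maximum penalized likelihood estimator. Among estimators of subexponential size, the factor $1-\delta$ cannot be replaced by $1+\delta$.

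**Keywords:** Bias Reduction, Boundary Estimate, Multilevel Model, Penalized Likelihood, Variance Estimation

# 1 Introduction

Varying-intercept models are standard tools in multilevel analysis, meta-analysis and small area estimation. The amount of pooling in these models is governed by the group-level standard deviation $\sigma$, and its maximum likelihood (ML) estimate is zero with positive probability. A zero estimate pools the groups completely and makes the other inferences look more certain than they are.

Chung et al. (2012) avoid this outcome by maximum penalized likelihood (MPL) with a gamma prior on $\sigma$. Their main theorem (Theorem 3) concerns $J$ groups of equal size $n$, with known mean and known residual variance $\sigma_\epsilon^2$. Write $v=\sigma_\epsilon^2/n$. For shape $\alpha$, rate tending to zero and fixed $\sigma>0$, the theorem gives

$$E\hat\sigma-\sigma=\frac{2\alpha-3}{4}\,\frac{(v+\sigma^2)^2}{\sigma^3J}+o(J^{-1}).\tag{1}$$

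Thus ML ($\alpha=1$) and their default ($\alpha=2$) have leading biases of equal size and opposite sign. The expansion is not uniform as $\sigma\to0$.

It is known how to cancel a leading term of this kind. In (1) one can take $\alpha=3/2$. General bias-reducing adjustments were given by Firth (1993), and Kosmidis et al. (2017) applied them to meta-analysis. Following Li and Lahiri (2010), Yoshimori and Lahiri (2014) obtained strictly positive variance estimators whose bias agrees with that of restricted maximum likelihood to order $1/J$. Hirose and Mano (2020) construct priors that give bias $o(1/J)$ for a chosen function of the parameter, and note that the cancellation can be continued to any fixed order. Higher-order debiasing is also available for general smooth functionals, including analytic ones (Chang and Kuchibhotla, 2026). To our knowledge, these results neither identify the best exponential rate for the bias of an estimator of $\sigma$ nor show that a non-degenerate estimator can attain it.

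## 1.1 Outline of the approach

Sums of squares are gamma variables whose *scales* are affine in $\sigma^2$. We use a signed kernel to convert them, exactly in expectation, into gamma variables whose *rates* are affine in $\sigma^2$. In this reflected model $\sigma^2$ is a natural parameter, even for unbalanced designs, and $\sigma$ has an explicit positive estimator with very small bias. The negative part of the kernel is so small that positivity and efficiency survive the return to the original data.

Section 2 gives the construction. Section 3 states its properties, its representation as an MPL estimator, and matching lower bounds. Section 4 discusses limitations. All proofs are in the Supporting Information.

## 1.2 Bias for a simple model

Let $y_j\sim N(0,1+\sigma^2)$ independently for $j=1,\dots,J$. This is the setting of (1) with $v=1$. Define

$$I(x)=x-1-\log x.$$

By Cramér's theorem, the ML estimate is zero with probability $\exp\{-\tfrac J2I(1/(1+\sigma^2))+o(J)\}$. One might expect this probability to limit the bias of any estimator that must remain positive. However, our MPL estimator has bias at most

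$$\exp\{-\tfrac J2I(1+\sigma^2)+o(J)\},$$

and $I(x)>I(1/x)$ for every $x>1$. For example, groups of size 5 with intraclass correlation $1/2$ correspond to $\sigma^2=5$. The boundary probability then decays at exponential rate about $0.48$ per group, while the bias bound decays at rate about $1.60$.

# 2 Estimation of $\sigma$

## 2.1 Models and notation

Put $A=\sigma^2$. The coefficient vector $\boldsymbol\beta$ is unknown and has fixed dimension $p\ge0$. We consider two cases.

**Case 1 (known sampling variances).** The data are independent $y_j\sim N(\mathbf x_j^T\boldsymbol\beta,\,A+v_j)$, $j=1,\dots,J$, where the $v_j$ are known and lie in a fixed interval $[v_-,v_+]\subset(0,\infty)$. Set $s=1$ and

$$D_J=\frac12\sum_jI(1+A/v_j).$$

**Case 2 (unknown residual variance).** The data are

$$y_{ij}=\mathbf x_{ij}^T\boldsymbol\beta+\theta_j+\epsilon_{ij},\qquad i=1,\dots,n_j,\quad j=1,\dots,J,$$

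with independent $\theta_j\sim N(0,A)$ and $\epsilon_{ij}\sim N(0,\sigma_\epsilon^2)$, where $\sigma_\epsilon>0$ is unknown. With $N=\sum n_j$, we assume $n_j\le n_+$ and $N-J\ge c_0J$ for fixed $n_+$ and $c_0>0$. Set $s=\sigma_\epsilon^2+A$ and

$$D_J=\frac{N-J}2\,I\Big(\frac{\sigma_\epsilon^2}{s}\Big)+\frac12\sum_jI\Big(\frac{\sigma_\epsilon^2+n_jA}{s}\Big).\tag{2}$$

This value of $s$ minimizes the right side of (2).

In both cases, $D_J$ is the minimum of $\mathrm{KL}(P\,\|\,P_0)$, where $P$ is the true law and $P_0$ ranges over the laws with $\sigma=0$. It is of order $J$ for fixed parameters with $\sigma>0$.

The **balanced case** is Case 1 with all $v_j=v$ and a common mean $\mu$, known or unknown. Applied to group means, it contains the setting of (1).

Let $V_J$ be the Cramér–Rao bound for $A$, so that the bound for $\sigma$ is $V_J/(4A)$. We write $G_k$ for a gamma variable with shape $k$ and scale 1. The letters $c,C$ denote positive constants that do not depend on $J$.

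## 2.2 Reduction to gamma variables

First sort the groups into classes.

- In Case 1, cut $[v_-,v_+]$ into $O(J^{1/4})$ intervals of length at most $J^{-1/4}$. A class consists of the groups whose $v_j$ lie in one interval. Let $\bar v_l$ be the largest $v_j$ in class $l$, and add independent $N(0,\bar v_l-v_j)$ noise to each $y_j$ in that class.
- In Case 2, a class consists of the groups of one size $\bar n_l$.

Discard classes with fewer than $\sqrt J$ groups, which removes $O(J^{3/4})$ groups. Number the remaining classes $l=1,\dots,L$.

Let $2Q_l$ be the residual sum of squares in class $l$, with $2k_l$ degrees of freedom. It comes from regressing the perturbed responses on the covariates in Case 1, and the group means on the group-mean covariates in Case 2. In Case 2 we also use the within-group residual sum of squares $2Q_0$, with $2k_0\ge N-J-p$ degrees of freedom.

The $Q_l$ are independent, $k_l\ge\sqrt J/3$ for large $J$, and

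$$Q_l\sim\tau_lG_{k_l}.$$

Here $\tau_l=A+\bar v_l$ in Case 1. In Case 2, $\tau_0=\sigma_\epsilon^2$ and $\tau_l=A+\sigma_\epsilon^2/\bar n_l$ for $l\ge1$.

## 2.3 A reflecting kernel

Given $k$, put $r=\lceil k^{3/4}\rceil$, $\kappa=k-r$ and $m=(k+\kappa-1)/2$. With $\mathsf J$ denoting the Bessel function of the first kind, define

$$K_k(x)=\frac{\Gamma(k)}{\Gamma(\kappa)}\,x^{-(r+1)/2}\,\mathsf J_{2m}(2\sqrt x),\qquad x>0.$$

**Property 1.** *For large $k$, the following hold.*

*(a) $E\int f(x/G_k)K_k(x)\,dx=Ef(G_\kappa)$ whenever the left side converges absolutely. In particular, $\int K_k=1$.*

*(b) $K_k\ge0$ on $(0,m^2]$, and*

$$\int_{m^2}^\infty|K_k|\le e^{-ck^{1/4}},\qquad\int_0^\infty\frac{m^2}x\,|K_k(x)|\,dx\le2.$$

Part (a) is a form of Weber's classical integral (Watson, 1944, §13.3). Nearly positive signed kernels between statistical models are also used by Lou et al. (2024), who truncate them to obtain approximate reductions. We keep the negative part, because the bias bound relies on the exact identity.

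## 2.4 The estimator

Let $\kappa_l,m_l$ correspond to $k_l$. The reflected model consists of independent variables $Y_l\sim G_{\kappa_l}/\tau_l$. Put

$$W=\sum_{l\ge1}Y_l,\qquad\bar\kappa=\sum_{l\ge1}\kappa_l,\qquad\text{and in Case 2}\quad U=Y_0+\sum_{l\ge1}Y_l/\bar n_l.$$

Let $h$ be the density of $W$ at $A=0$, taken conditionally on $U$ in Case 2. For general $A$ this density is proportional to $h(w)e^{-Aw}$. Writing $Y_l=W\omega_l$ for $l\geq1$ shows that, for $w>0$ and in the two cases respectively,

$$h(w)\propto w^{\bar\kappa-1}E\,e^{-w\sum\bar v_l\omega_l},\qquad h(w)\propto w^{\bar\kappa-1}E\Big(U-w\sum\omega_l/\bar n_l\Big)_+^{\kappa_0-1}.$$

The expectations are over $\omega\sim\mathrm{Dirichlet}(\kappa_1,\dots,\kappa_L)$. Hence $h$ contains no unknown parameter, it is continuously differentiable, and $h(w)/w^{\bar\kappa-1}$ is nonincreasing. It is also log-concave, because linear images of log-concave laws are log-concave (Prékopa, 1973).

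The measure $\nu(dt)=t^{-3/2}dt/(2\sqrt\pi)$ on $(0,\infty)$ satisfies, for $a\ge0$,

$$\int(1-e^{-at})\,\nu(dt)=\sqrt a,\qquad\int\min(1,at)\,\nu(dt)=2\sqrt{a/\pi}.\tag{3}$$

The ratio $h(W-t)/h(W)$ is the classical estimator of $e^{-At}$ in an exponential family (see Washio et al., 1956). We insert it in the first integral and truncate the integrand:

$$\phi(w)=\int\Big(1-\frac{h(w-t)}{h(w)}\Big)_+\nu(dt).$$

**Property 2.** *Let $h$ be a continuously differentiable log-concave probability density that vanishes on $(-\infty,0]$ and has a mode at $w_0$. Let $W$ have density $h_A(w)=h(w)e^{-Aw}/Z(A)$, and put $\psi=h'/h$.*

*(a) For $A\ge0$, $\;0<E\phi(W)-\sigma\le2\sqrt{h(w_0)/\pi}\;e^{-Aw_0}/Z(A)$.*

*(b) We have $\phi\ge\sqrt{\psi_+}$. For $A>0$, $\;\|\phi(W)-\sigma\|_4\le\|\psi(W)-A\|_4/\sigma$.*

*(c) If $h(w)/w^{\bar\kappa-1}$ is nonincreasing and $\bar\kappa\ge2$, then $1\le\sqrt{\pi w}\,\phi(w)\le2\sqrt{\bar\kappa}$ wherever $h(w)>0$.*

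Write $\Phi(Y)$ for $\phi(W)$ regarded as a function of the vector $Y$, and let $K(x)=\prod_lK_{k_l}(x_l)$. Our estimator is

$$\hat\sigma=E[T\mid\mathbf y],\qquad T=\int\Phi\big((x_l/Q_l)_l\big)\,K(x)\,dx.\tag{4}$$

The conditional expectation only averages over the noise added in Case 1.

# 3 Theoretical properties

## 3.1 Asymptotic properties

The first theorem replaces the pointwise bias of order $1/J$ in (1) with a bound that is exponentially small and holds on the whole parameter space.

**Theorem 3.** *In Cases 1 and 2, the estimator (4) has the following properties.*

*(a) For large $J$, $\hat\sigma>0$ with probability one.*

*(b) For each $\delta\in(0,1)$ there are $C$ and $J_0$, depending only on $\delta$ and the constants of Section 2.1, such that for $J\ge J_0$ and all parameter values, including $\sigma=0$,*

$$0<E\hat\sigma-\sigma\le C\sqrt s\;J^{-1/4}e^{-(1-\delta)D_J}.$$

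*(c) For fixed parameters with $\sigma>0$,*

$$E(\hat\sigma-\sigma)^2=(1+o(1))\frac{V_J}{4A},\qquad\frac{\hat\sigma-\sigma}{\sqrt{V_J/(4A)}}\xrightarrow{d}N(0,1).$$

## 3.2 Connection to penalized likelihood

Chung et al. (2012) ask that a default prior be zero at the origin and have a positive derivative there. In their setting, a prior meeting both requirements attains Theorem 3.

**Theorem 4.** *In the balanced case, for large $J$, there is a possibly improper prior density $p_J(\sigma)$, not depending on the data, such that $p_J(\sigma)/\sigma$ has a finite positive limit at zero. The likelihood multiplied by $p_J$ has a unique maximizer $\hat\sigma^{\rm MPL}$. This estimator satisfies $\hat\sigma^{\rm MPL}\ge\sqrt v/J$ and all the conclusions of Theorem 3.*

The prior is given in (11).

## 3.3 Limits on the bias

Call a sequence of real-valued estimators $T_J$ *moderate* if $|T_J(\mathbf y)|\le e^{o(J)}(1+\|\mathbf y\|)^a$, uniformly in $\mathbf y$, for some fixed $a$. In the balanced case we also call it moderate if $\sup_{\sigma\le R}ET_J^2\le e^{o(J)}$ for every $R$. The estimators of Theorems 3 and 4 are moderate. Let $b_J(\sigma)=ET_J-\sigma$, evaluated with the mean of the data equal to zero.

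**Theorem 5.**

*(a) Let $T_J$ be moderate. In Case 1, and in Case 2 along the curve $\sigma_\epsilon^2+\sigma^2=1$, there are no $\delta,\sigma_0>0$ such that $|b_J(\sigma)|\le e^{-(1+\delta)D_J+o(J)}$ for each fixed $\sigma\in(0,\sigma_0)$.*

*(b) In Case 1, suppose that $D_J/J\to d(\sigma)$ for each $\sigma$. Let $T_J$ be moderate, with bias exponent $\rho(\sigma)=\liminf\{-J^{-1}\log|b_J(\sigma)|\}$. Then for every $q\in(3,5)$,*

$$\int_0^\infty\rho(\sigma)\,\sigma^{-q}\,d\sigma\le\int_0^\infty d(\sigma)\,\sigma^{-q}\,d\sigma<\infty.$$

*(c) In the balanced case, for large $J$, every nonnegative estimator has $\sup_{\sigma\ge0}|b_J(\sigma)|\ge\sqrt v\,J^{-1/4}/10$.*

In the setting of (b), our estimators have $\rho\ge d$ everywhere, and therefore $\rho=d$ almost everywhere. A moderate competitor with a larger exponent on a set of positive measure must have a smaller exponent on another such set, even if it is allowed to be negative. Part (c) shows that the factor $J^{-1/4}$ is also of the best order in the balanced case.

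# 4 Discussion

In the models considered here, requiring a positive estimate costs nothing in first-order efficiency. With known sampling variances it also costs nothing in the bias exponent, in the sense of Theorem 5(b).

The results are asymptotic. The threshold $J_0$ produced by the proof is very large, and we make no claim that (4) improves on the gamma penalty when there are only a few groups. The representation as a posterior mode is proved only in the balanced case. When $\sigma_\epsilon$ is unknown, Theorem 5(a) excludes a larger constant multiple of $D_J$, but it leaves open whether the exponent can be increased in other ways.

# Supporting Information

## A. Proofs of Properties 1 and 2

*Proof of Property 1.* For $a>0$ we have $|\mathsf J_a|\le1$ on $(0,\infty)$ and $\mathsf J_a>0$ on $(0,a]$ (Watson, 1944, §§13.42, 15.3). So $K_k$ is integrable and is nonnegative on $(0,m^2]$. The Bessel series gives

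$$K_k(x)=\frac{\Gamma(k)}{\Gamma(\kappa)}\sum_{i\ge0}\frac{(-1)^ix^{\kappa-1+i}}{i!\,\Gamma(k+\kappa+i)}.$$

Termwise integration is absolutely convergent, and it shows that the signed density of $x/G_k$ is

$$\int_0^\infty K_k(yq)\,\frac{q^ke^{-q}}{\Gamma(k)}\,dq=\frac{y^{\kappa-1}e^{-y}}{\Gamma(\kappa)}.$$

This proves (a).

The $r$ factors of $\Gamma(k)/\Gamma(\kappa)$ are $m+d_i$, where $d_i=i-(r-1)/2$ for $0\le i<r$. They are symmetric about $m$, and $\sum d_i^2=r(r^2-1)/12$. Hence

$$\frac{\Gamma(k)}{\Gamma(\kappa)}=m^r\prod_i\Big(1-\frac{d_i^2}{m^2}\Big)^{1/2}\le m^re^{-r(r^2-1)/(24m^2)},$$

$$\int_{m^2}^\infty|K_k|\le\frac{2m}{r-1}\,e^{-r(r^2-1)/(24m^2)}\le e^{-ck^{1/4}}.$$

Finally, (a) with $f(y)=1/y$ gives $\int(m^2/x)K_k=m^2/\{k(\kappa-1)\}\to1$. Replacing $K_k$ by $|K_k|$ adds at most twice the tail mass. ∎

*Proof of Property 2.* (a) Using $a_+=a+(-a)_+$, we have

$$E\Big(1-\frac{h(W-t)}{h(W)}\Big)_+=1-e^{-At}+\frac1{Z(A)}\int\{h(w-t)-h(w)\}_+\,e^{-Aw}\,dw.$$

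The function $\{h(w-t)-h(w)\}_+$ vanishes for $w\le w_0$. Its integral is positive, at most 1, and at most $t\int(-h')_+=t\,h(w_0)$. Integrate against $\nu$ and use (3).

(b) Log-concavity gives $h(w-t)/h(w)\le e^{-t\psi(w)}$, so $\phi\ge\sqrt{\psi_+}$ by (3).

Next put $R_t=h_A(W-t)/h_A(W)$. The function $h_A^{1/4}$ is absolutely continuous, so

$$E|R_t^{1/4}-1|^4\le\int|h_A^{1/4}(w-t)-h_A^{1/4}(w)|^4\,dw\le t^4\int|(h_A^{1/4})'|^4=(t/4)^4E|\psi-A|^4.$$

Also $\sigma-\phi(W)=\int\{\min(1,e^{-At}R_t)-e^{-At}\}\,\nu(dt)$. For $x\ge0$ and $0\le y\le1$ we have $|\min(1,x)-y|\le4|x^{1/4}-y^{1/4}|$. Minkowski's inequality now gives

$$\|\phi-\sigma\|_4\le\|\psi-A\|_4\int te^{-At/4}\,\nu(dt)=\|\psi-A\|_4/\sigma.$$

(c) The range $t>w$ contributes $(\pi w)^{-1/2}$ to $\phi(w)$. For the upper bound, use $h(w-t)/h(w)\ge(1-t/w)_+^{\bar\kappa-1}\ge1-\bar\kappa t/w$ and (3). ∎

## B. Proof of Theorem 3

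**Positivity.** Fix the $Q_l>0$ and put

$$w=\sum_{l\ge1}\frac{x_l}{Q_l},\qquad w_*=\sum_{l\ge1}\frac{m_l^2}{Q_l},\qquad B=\prod_l(0,m_l^2].$$

On $B$ we have $K\ge0$ and $w\le w_*$. Everywhere, $w_*/w\le\sum_{l\ge1}m_l^2/x_l$. Property 1(b), a union bound over the coordinates and $k_l\ge\sqrt J/3$ give

$$\int_{B^c}(1+w_*/w)\,|K|\le\varepsilon_J:=e^{-cJ^{1/8}}.\tag{5}$$

In particular $\int_BK\ge1-\varepsilon_J$ and $\int|K|\le1+2\varepsilon_J$. It follows that, for $a>0$, large $J$ and any measurable $F(x)$,

$$a\le\sqrt w\,F\le aJ^2\quad\Longrightarrow\quad\int FK\ge\frac{a(1-\varepsilon_J-J^2\varepsilon_J)}{\sqrt{w_*}}\ge\frac a{2\sqrt{w_*}}.\tag{6}$$

By Property 2(c), this applies to the integrand in (4), and so $T>0$.

**Bias.** Property 2(c) also gives $\Phi^2\le J/w\le JQ_1/x_1$. Thus $\int\Phi|K|\le C\sqrt{JQ_1}$. This shows that $\hat\sigma$ is moderate and justifies applying Property 1(a) in each coordinate. We obtain

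$$E\hat\sigma=E\Phi(Y),$$

and the bias is positive by Property 2(a).

For the upper bound we use two facts about a log-concave density with standard deviation $\varsigma$. Its maximum is at most $1/\varsigma$ (Lovász and Vempala, 2007, Lemma 5.5). Its mode is within $\sqrt3\,\varsigma$ of its mean (Johnson and Rogers, 1951).

*Case 1.* The density $h$ has mean $\sum\kappa_l/\bar v_l$ and variance of order $J$, and $Z(A)=\prod(1+A/\bar v_l)^{-\kappa_l}$. Property 2(a) gives

$$E\hat\sigma-\sigma\le CJ^{-1/4}e^{-\tilde D+C\sqrt JA},\qquad\tilde D=\sum_l\kappa_lI(1+A/\bar v_l).$$

The function $I(1+a)/a^2=\int_0^1t(1+at)^{-1}dt$ is decreasing. Therefore $I(1+A/\bar v_l)\ge(v_j/\bar v_l)^2I(1+A/v_j)$ for $j$ in class $l$. Moreover, $2\kappa_l$ is asymptotic to the class size, uniformly in $l$. Since $I(1+A/v_j)\asymp\min(A,A^2)$, the discarded groups contribute $o(D_J)$. Hence $\tilde D\ge(1-o(1))D_J$ uniformly in $A$.

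Finally, $D_J\ge cJ\min(A,A^2)$ implies $C\sqrt JA\le\delta D_J/2+C_\delta$ for large $J$. This proves (b) in Case 1.

*Case 2.* The estimator is scale equivariant, so take $\sigma_\epsilon=1$. Put $\bar n_0=0$ and $\kappa'=\kappa_0+\bar\kappa$. At $A=0$, we have $U\sim G_{\kappa'}$. The ratio $W/U$ is independent of $U$, and is an average of the $\bar n_l$ with $\mathrm{Dirichlet}(\kappa_0,\dots,\kappa_L)$ weights. Its density $f$ is log-concave, with mean $\bar\xi=\sum\kappa_l\bar n_l/\kappa'\to1$ and variance

$$\frac{\sum_{l\ge0}\kappa_l(\bar n_l-\bar\xi)^2}{\kappa'(\kappa'+1)}\asymp\frac1J.$$

Its mode $\xi$ therefore satisfies $\xi=\bar\xi+O(J^{-1/2})$ and $f(\xi)\le C\sqrt J$.

Given $U$, we have $w_0=\xi U$ and $h(w_0)=f(\xi)/U$. The density of $U$ under $A$ is $\Lambda Z(A)$ times its density under $A=0$, where $\Lambda=\prod(1+\bar n_lA)^{\kappa_l}$ and $Z(A)$ is the conditional normalizing constant. Integrating Property 2(a) over $U$ gives

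$$E\hat\sigma-\sigma\le CJ^{1/4}\Lambda\,E\big[G_{\kappa'}^{-1/2}e^{-A\xi G_{\kappa'}}\big]\le CJ^{-1/4}\Lambda\,(1+\xi A)^{1/2-\kappa'}.\tag{7}$$

Put $\zeta=A/(1+A)$ and

$$\tilde D=\sum_{l\ge0}\kappa_l\,I\Big(\frac{1+\bar n_lA}{1+\bar\xi A}\Big).$$

The linear terms cancel, so $e^{-\tilde D}=\Lambda(1+\bar\xi A)^{-\kappa'}$. Thus (7) is at most $C\sqrt s\,J^{-1/4}e^{-\tilde D+C\sqrt J\zeta}$.

The term $l=0$ gives $\tilde D\ge cJ\zeta^2$, so $C\sqrt J\zeta\le\delta\tilde D/2+C_\delta$. Replacing $s$ by $1+\bar\xi A$ can only increase (2), and each discarded group then contributes $O(\zeta^2)$. Hence

$$D_J\le(1+o(1))\tilde D+O(J^{3/4})\zeta^2=(1+o(1))\tilde D$$

uniformly in $A$. This proves (b) in Case 2.

**Mean squared error.** Fix parameters with $A>0$. Let $\eta$ be the variance parameter, which is $A$ in Case 1 and $(A,\sigma_\epsilon^2)$ in Case 2. Let $\mathcal I$ be its Fisher information and $e_1$ the first coordinate vector. The mean and variance parameters are orthogonal, so $V_J=e_1^T\mathcal I^{-1}e_1$. The eigenvalues of $\mathcal I$ are of order $J$.

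With $a_l=\nabla_\eta\tau_l$, the construction of the classes gives

$$\tilde{\mathcal I}:=\sum_l(\kappa_l-2)\,a_la_l^T/\tau_l^2=\mathcal I+o(J).$$

Choose $c_l=(\kappa_l-2)\,a_l^T\tilde{\mathcal I}^{-1}e_1/\tau_l^2$, so that $\sum c_la_l=e_1$. Moving $Y$ in the direction $(c_l)$ then increases $W$ at unit speed and leaves $U$ fixed. The derivative of the log density of $Y$ in this direction is

$$\Psi=\sum_lc_l\{(\kappa_l-1)/Y_l-\tau_l\}.$$

Its summands are independent and centered, with bounded kurtosis. Its variance is $\sum c_l^2\tau_l^2/(\kappa_l-2)=e_1^T\tilde{\mathcal I}^{-1}e_1$.

We now use the projection argument familiar from Stam's (1959) inequality, omitting $U$ in Case 1. For smooth compactly supported $g$, integration by parts gives

$$E[\Psi g(U,W)]=-E[\partial_wg]=E[(\psi-A)g].$$

Hence $\psi-A=E[\Psi\mid U,W]$, and

$$E\psi=A,\qquad\|\psi-A\|_2^2\le(1+o(1))V_J,\qquad\|\psi-A\|_4=O(J^{-1/2}).\tag{8}$$

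For every real $x$,

$$|\sqrt{x_+}-\sigma|\le\frac{|x-A|}{\sigma},\qquad\Big|\sqrt{x_+}-\sigma-\frac{x-A}{2\sigma}\Big|\le\frac{(x-A)^2}{2\sigma^3}.\tag{9}$$

Let $\Delta=\phi-\sqrt{\psi_+}$, which is nonnegative by Property 2(b). The bias bound, (8) and (9) give $\|\Delta\|_1=E\Delta=O(J^{-1})$. Property 2(b), applied conditionally in Case 2, gives $\|\Delta\|_4=O(J^{-1/2})$. By Hölder's inequality,

$$\|\Delta\|_2\le\|\Delta\|_1^{1/3}\|\Delta\|_4^{2/3}=O(J^{-2/3}).$$

Using (8) and (9) again, we obtain $E(\Phi(Y)-\sigma)^2\le(1+o(1))V_J/(4A)$.

To return to the data, note that $(T-\sigma)^2\le\int|K|\cdot\int(\Phi-\sigma)^2|K|$. Also $|K|\le K+2|K|1_{B^c}$ and $(\Phi-\sigma)^2\le J/w+A$. Jensen's inequality, Property 1(a) and (5) give

$$E(\hat\sigma-\sigma)^2\le(1+2\varepsilon_J)\Big\{E(\Phi(Y)-\sigma)^2+2\varepsilon_J\big(J\,Ew_*^{-1}+A\big)\Big\}\le(1+o(1))\frac{V_J}{4A},\tag{10}$$

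because $Ew_*^{-1}\le EQ_1/m_1^2=O(1)$.

**Limit distribution.** After centering and a fixed orthogonal transformation, the data are $O(J)$ independent variables $z_i\sim N(0,\lambda_i)$, with $\lambda_i$ affine in $\eta$. Replacing $\eta$ by $\eta+\mathcal I^{-1}e_1$ multiplies $\lambda_i$ by $1+\delta_i$, where $\delta_i=O(1/J)$. Let $\mathcal L$ be the likelihood ratio for this change, and put

$$S=\tfrac12\sum_i\delta_i(z_i^2/\lambda_i-1).$$

Then $ES^2=E\mathcal LS=\frac12\sum\delta_i^2=V_J$ and $E\mathcal L^2=\prod(1-\delta_i^2)^{-1/2}$. It follows that $\|\mathcal L-1-S\|_2=O(1/J)$.

By (b), $E[(\hat\sigma-\sigma)(\mathcal L-1)]=\sqrt{A+V_J}-\sigma+O(e^{-cJ})$. Therefore

$$E[(\hat\sigma-\sigma)S]=V_J/(2\sigma)+O(J^{-3/2}).$$

Together with (10), this gives $E\{\hat\sigma-\sigma-S/(2\sigma)\}^2=o(V_J)$. Since $S/\sqrt{V_J}\to N(0,1)$ by Lyapunov's theorem, (c) follows. ∎

## C. Proof of Theorem 4

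Rescale so that $v=1$. There is one class and no added noise, and $h$ is the density of $G_\kappa$. A change of variable gives $\phi(w)=w^{-1/2}g(w)$, where

$$g(w)=\int\{1-(1-t)_+^{\kappa-1}e^{tw}\}_+\,\nu(dt).$$

The integrand is nonincreasing in $w$, with slope at most $t$ in absolute value. The slope is zero unless $t<1$ and $(1-t)^{\kappa-1}e^{tw}\le1$. Since $-\log(1-t)\le t/(1-t)$, these conditions force $1-t\le\kappa/w$. So $g$ is Lipschitz, and $0\le-g'(w)\le\kappa/(\sqrt\pi\,w)$ almost everywhere.

Add a small floor by setting

$$\tilde\phi(w)=\phi(w)+J^{-1}\big(1-\sqrt{\kappa/w}\big)_+,\qquad\tilde T(q)=\int\tilde\phi(x/q)K_k(x)\,dx.$$

We have $-w^{3/2}\phi'=g/2-wg'$, and Property 2(c) gives $1\le\sqrt\pi\,g\le2\sqrt\kappa$. The floor changes $w^{3/2}\phi'$ by at most $\sqrt\kappa/(2J)$. Thus, for large $J$,

$$1/4\le-w^{3/2}\tilde\phi'(w)\le J\quad\text{almost everywhere.}$$

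By Fubini's theorem $\tilde T$ is locally absolutely continuous, and (6) with $F=-w\tilde\phi'(w)$ gives $q\tilde T'(q)\ge\sqrt q/(8m)$. Dominated convergence gives $\tilde T(0+)=1/J$. Hence $\tilde T$ is an increasing homeomorphism from $[0,\infty)$ onto $[1/J,\infty)$.

Let $q(\sigma)$ be its inverse, with $q(\sigma)=0$ for $\sigma<1/J$. Define $p_J$, up to a constant factor, by

$$(\log p_J)'(\sigma)=\frac{J\sigma}{1+\sigma^2}-\frac{2\sigma\,q(\sigma)}{(1+\sigma^2)^2}+\Big(\frac1\sigma-J\Big)_+.\tag{11}$$

Then $p_J(\sigma)/\sigma$ has a finite positive limit at zero.

The log-likelihood, profiled over $\mu$ if $\mu$ is unknown, is $-\frac J2\log(1+\sigma^2)-Q_1/(1+\sigma^2)$ plus a constant. The penalized log-likelihood therefore has derivative

$$\frac{2\sigma\{Q_1-q(\sigma)\}}{(1+\sigma^2)^2}+\Big(\frac1\sigma-J\Big)_+.$$

This is positive for $\sigma<\tilde T(Q_1)$ and negative for $\sigma>\tilde T(Q_1)$. So $\hat\sigma^{\rm MPL}=\tilde T(Q_1)\ge1/J$.

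Since $|\hat\sigma^{\rm MPL}-\hat\sigma|\le2/J$, this estimator is moderate and satisfies Theorem 3(c). By Property 1(a) and Chernoff's bound,

$$0\le E\hat\sigma^{\rm MPL}-E\hat\sigma\le J^{-1}P\{G_\kappa\ge\kappa(1+A)\}\le J^{-1}e^{-\kappa I(1+A)}.$$

As $\kappa\sim J/2$, Theorem 3(b) also holds. ∎

## D. Proof of Theorem 5

For (a) and (b), we continue the mean of $T_J$ to complex values $z$ of $A$. The mean is holomorphic at zero, whereas $\sqrt z$ has a branch point there. The tools are the standard harmonic-measure inequalities for subharmonic functions (Ransford, 1995, Chapter 4). Write $x=\operatorname{Re}z$.

**Step 1: continuation.** After a fixed orthogonal transformation, the observations are independent with variances $\lambda_i(1+\gamma_iA)$, where $\lambda_i$ and $\gamma_i$ do not depend on $A$. In Case 1, $\gamma_j=1/v_j$. On the curve in Case 2, the $\gamma_i$ are the numbers $n_j-1$ together with $N-J$ copies of $-1$. In both cases the divergence continues to

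$$D_J(z)=\tfrac12\sum_iI(1+\gamma_iz).$$

Near zero, $|D_J(z)|\le CJ|z|^2$, and $D_J(t)\ge cJt^2$ for real $t$.

Let $P_z$ be the normal density with $A$ replaced by $z$, and put $F_J(z)=\int T_JP_z$. We work on a small disc about zero and, in Case 1, also on the closed right half-plane. There $F_J$ is holomorphic by dominated convergence.

The function $|P_z|$ equals $e^{D_J(x)-\operatorname{Re}D_J(z)}$, a factor that is at least 1, times the normal density with variances $\lambda_i|1+\gamma_iz|^2/(1+\gamma_ix)$. The growth condition on $T_J$ therefore gives, locally uniformly,

$$|F_J(z)|\le e^{D_J(x)-\operatorname{Re}D_J(z)+o(J)}\quad(x\ge0),\qquad|F_J(z)|\le e^{CJ|z|^2+o(J)}\quad(z\text{ near }0).\tag{12}$$

The moment condition in the balanced case also gives (12). For $x\ge0$, the normal density just described belongs to the model. Near zero, use the Cauchy–Schwarz inequality and $\int|P_z|^2/P_0=(1-|z/v|^2)^{-J/2}$.

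For $x\ge0$ define

$$u(z)=\limsup_J\frac1J\log\big|\{F_J(z)-\sqrt z\}\,e^{D_J(z)}\big|.$$

The functions under the limit superior are subharmonic. By (12) they are at most $D_J(x)/J+o(1)$, locally uniformly. Thus $u\le0$ on the imaginary axis, and $u(z)\le Cx$. Also $u(\bar z)=u(z)$.

By Fatou's lemma, on any half-disc or quarter-disc centered at zero in this region,

$$u(z)\le\int u\,d\omega_z,\tag{13}$$

where $\omega_z$ is harmonic measure. In a quarter-disc of radius $R$, the map $z\mapsto z^2$ shows that the arc has harmonic measure $O(|z|^2/R^2)$.

**Step 2: the branch point.** We claim that

$$\int_{-\pi/2}^{\pi/2}u(re^{i\theta})\cos\theta\,d\theta\ge0\tag{14}$$

for all small $r>0$, and for all $r>0$ in Case 1.

Suppose that (14) fails for some $r$. On the arc of the right half-disc of radius $r$, reflection of the Poisson kernel shows that

$$\frac{d\omega_z}{d\theta}=\frac{2xr\cos\theta\,(r^2-|z|^2)}{\pi\,|re^{i\theta}-z|^2\,|re^{-i\theta}+z|^2}=\frac{2x\cos\theta}{\pi r}\{1+O(|z|/r)\}.$$

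By (13), $u(z)\le-cx$ for all small $z$ with $x>0$.

The function $g_J(z)=F_J(z)^2-z$ is holomorphic on a full disc about zero. Fix a small $\epsilon>0$. By (12), $J^{-1}\log|g_J|\le C\epsilon^2$ on $|z|\le\epsilon$ for large $J$. On the right half of the circle $|z|=\epsilon$, the factorization $g_J=(F_J-\sqrt z)(F_J+\sqrt z)$ gives

$$\limsup_JJ^{-1}\log|g_J(z)|\le C\epsilon^2-cx.$$

Here $c$ and $C$ do not depend on $\epsilon$. For $|z|\le\epsilon/2$, the Poisson kernel of this disc is at least one third of the uniform density. Apply the Poisson inequality to the nonpositive function $J^{-1}\log|g_J|-C\epsilon^2$, and then Fatou's lemma. The result is

$$\limsup_J\ \sup_{|z|\le\epsilon/2}\frac1J\log|g_J(z)|\le C\epsilon^2-\frac{c\epsilon}{3\pi},$$

which is negative for small $\epsilon$.

So $g_J\to0$ uniformly on $|z|\le\epsilon/2$. By Rouché's theorem, for large $J$ the function $F_J^2=z+g_J$ has exactly one zero in this disc, counted with multiplicity. The zeros of a square have even multiplicity, so this is impossible. This proves (14).

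**Proof of (a).** The stated bias bound would imply $u(t)\le-ct^2$ on some interval $(0,R)$. Consider

$$H(re^{i\theta})=\frac2\pi r^2\Big\{\sin2\theta\,\log\frac1r+\Big(\frac\pi2-\theta\Big)\cos2\theta\Big\}=\frac2\pi\operatorname{Im}\{z^2(i\pi/2-\log z)\}.$$

This function is harmonic in the first quadrant. It equals $t^2$ on the real axis and zero on the imaginary axis. Applying (13) to the quarter-disc of radius $R$ gives $u(z)+cH(z)\le O(|z|^2)$. The integral in (14) is then at most $-c'r^2\log(1/r)+O(r^2)$ with $c'>0$. This is negative for small $r$, a contradiction.

**Proof of (b).** On the positive axis, $u(t)=d(\sqrt t)-\rho(\sqrt t)$, with $\rho\ge0$ and $d(\sqrt t)\le C\min(t,t^2)$.

Apply (13) to a quarter-disc and let its radius $R$ tend to infinity. The arc contributes at most $CR\cdot O(R^{-2})\to0$. On the real axis, harmonic measure increases to that of the quadrant. Monotone convergence, applied to the positive and negative parts of $u$, gives

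$$u(z)\le\int_0^\infty\Pi(z,t)\,u(t)\,dt,\qquad\Pi(z,t)=\frac{4x\,|\operatorname{Im}z|\,t}{\pi|t^2-z^2|^2},$$

for $z$ in either open quadrant of the right half-plane.

Put $a=(q-1)/2\in(1,2)$. Homogeneity of $\Pi$ gives, for $0<|\theta|<\pi/2$,

$$\int_0^\infty\Pi(re^{i\theta},t)\,r^{-1-a}\,dr=t^{-1-a}\int_0^\infty\Pi(e^{i\theta},y)\,y^a\,dy=t^{-1-a}\,\frac{\sin\{a(\pi/2-|\theta|)\}}{\sin(a\pi/2)}.$$

Multiply (14) by $r^{-1-a}$, integrate over $r$, and insert the bound on $u$. The order of integration can be changed because $\int u_+(t)\,t^{-1-a}dt<\infty$. We obtain $\int_0^\infty u(t)\,t^{-1-a}dt\ge0$. The substitution $t=\sigma^2$ proves (b).

**Proof of (c).** Take $v=1$ and $\epsilon=J^{-1/2}$. For $i=0,1,2$, define $\sigma_i$ by $(1+\sigma_i^2)^{-1}=1-i\epsilon$, and let $E_i$ be the corresponding expectation. The likelihood ratios relative to $\sigma=0$ are

$$\mathcal L_i=(1-i\epsilon)^{J/2}\exp(i\epsilon\|\mathbf y\|^2/2).$$

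The ratio $\mathcal L_1^2/\mathcal L_2$ does not depend on the data and tends to $e^{1/2}<2$. For $T_J\ge0$ and large $J$, the Cauchy–Schwarz inequality gives

$$(E_1T_J)^2\le E_0T_J\cdot E_0[T_J\mathcal L_1^2]\le2\,E_0T_J\;E_2T_J.$$

We have $\sigma_1\ge\sqrt\epsilon$ and, for large $J$, $\sigma_2\le1.5\sqrt\epsilon$. If all three biases were at most $\sqrt\epsilon/10$ in absolute value, the left side would be at least $0.81\epsilon$ and the right side at most $0.32\epsilon$. This is impossible. ∎
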